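# What Denoising Teaches a Text Autoencoder: Optimal Latent Geometry and a Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising adversarial autoencoders (DAAEs) are meant to give similar sentences similar codes. For clustered data, the existing justification is a one-sided bound on the training objective, which does not identify the encoders that training prefers. We replace it with two-sided bounds that hold for every encoder and are exact for two clusters. We then determine the optimal encoders when the $n$ codes are drawn from a Gaussian prior on $\mathbb R^d$. Suppose $d$ and the number of clusters $m$ are fixed, and the decoder's Lipschitz constant satisfies $1\ll L\ll(n/\log n)^{1/d}$. Then the optimal excess loss is asymptotic to $(\pi^2/6-\log^22)/L$ times the least Gaussian perimeter of a partition with the cluster proportions. Every near-optimal encoder follows such a minimal partition, which for $m\le d+1$ is the Voronoi diagram of a regular simplex. The upper limit on $L$ is sharp up to the logarithm. Finally, we find a sharp threshold at $d\sim2\log n/\log\log n$. Below it, denoising can separate good encoders from bad ones by the largest possible margin. Above it, all encoders have asymptotically the same loss, for every $L$.

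## 1 Introduction

Editing a sentence through its latent code requires the latent space to reflect the structure of the data. Shen et al. (2020) showed that reconstruction alone gives no reason to expect this: with a flexible encoder, all assignments of sentences to prior samples are equally good. They proposed denoising as a remedy and supported it with two theorems.

The first treats four sentences and four well-separated codes. The second, their Theorem 3, treats $n$ sentences in clusters of size $K$. With $S_i$ the cluster of $x_i$ and $\sigma$ the sigmoid, it bounds the denoising objective of an encoder $E$ by

$$
J(E)\le\frac1{n^2}\sum_{i,j:\,S_i\ne S_j}\log\sigma\big(L\|E(x_i)-E(x_j)\|\big)-\log K. \tag{1}
$$

The right side grows as the clusters move apart. However, a larger upper bound need not mean a larger objective. Moreover, Gaussian samples do not come in separated groups, so the clusters must share boundaries. Inequality (1) leaves open both the optimal value and the optimal arrangement.

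We answer both questions in the same model. Theorem 1 strengthens (1) for all values of the parameters and supplies converses. Theorem 2 solves the problem for two clusters, with finite-sample bounds for every $L$ and every $d\ge2$. Theorem 3, our main result, finds the asymptotic optimal value and all near-optimal arrangements for any fixed number of clusters. In its regime the excess loss has order $1/L$, whereas (1) detects only $O(L^{-d})$. Theorem 4 locates the latent dimension at which the objective stops distinguishing between encoders.

## 2 Related Work

**Denoising.** Denoising autoencoders are due to Vincent et al. (2008), and their adversarial version to Creswell and Bharath (2019). Our model and starting point come from Shen et al. (2020). We know of no later sharpening of their theorems.

**Gaussian partitions.** Milman and Neeman (2022) proved that simplicial partitions uniquely minimize Gaussian perimeter. The work closest to ours in its conclusion is Issenhuth et al. (2023), who used that theorem to show that a simplicial latent space gives a Lipschitz generator nearly optimal precision. They leave open whether this structure is necessary. For the denoising objective we prove necessity, find the leading constant, and work with finitely many random codes. Kalinin (2026) studies latent domains and walls in a reduced VAE model, noting that the multi-bubble theorem does not certify the layouts found there.

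**Perimeter limits.** The proof of Theorem 3 follows the Modica–Mortola method (Modica, 1987; Baldo, 1990). Perimeter limits on point clouds are known for graph cuts and graph Ginzburg–Landau energies (García Trillos et al., 2016; Thorpe and Theil, 2016). Our objective has no graph or gradient penalty, and its surface energy comes from the Lipschitz constraint.

**Privacy and robustness.** A Lipschitz bound on log-probabilities is metric differential privacy (Chatzikokolakis et al., 2013). Our main decoder is report-noisy-max with exponential noise, also called permute-and-flip (McKenna and Sheldon, 2020; Ding et al., 2021). Theorem 1(b) adapts the factor-two extension argument of Borgs et al. (2018). Convex programs over pairs of differently labeled points were used for adversarial cross-entropy by Bhagoji et al. (2021).

## 3 Methods

**Model.** Distinct sentences $x_1,\dots,x_n$ from a finite set $\mathcal X$ form $m\ge2$ clusters of sizes $K_1,\dots,K_m$. The perturbation resamples within a cluster: $p_C(x_j|x_i)=1/K_{S_i}$ if $S_i=S_j$, and $0$ otherwise. We keep the assumptions of Shen et al., in the following form.

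**Assumption 1.** An encoder is any bijection from $\{x_1,\dots,x_n\}$ to given codes $\{z_1,\dots,z_n\}\subset\mathbb R^d$.

**Assumption 2.** The decoder class $\mathcal G_L$ consists of all conditional distributions with $|\log p_G(x|z)-\log p_G(x|z')|\le L\|z-z'\|$ for all $x\in\mathcal X$ and $z,z'\in\mathbb R^d$.

**Excess loss.** The denoising objective and its distance from the ideal value are

$$
J(E)=\sup_{G\in\mathcal G_L}\frac1n\sum_{i,j}p_C(x_j|x_i)\log p_G(x_i|E(x_j)),\qquad
\ell(E)=-J(E)-\frac1n\sum_i\log K_{S_i}.
$$

Write $\ell^*=\min_E\ell(E)$ and $D_{ij}=\|E(x_i)-E(x_j)\|$. For equal clusters, (1) reads

$$
\ell(E)\ge\frac1{n^2}\sum_{i,j:\,S_i\ne S_j}\log\big(1+e^{-LD_{ij}}\big). \tag{2}
$$

**Notation.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, $\gamma_n$ the empirical measure of the codes, and $W_1$ the 1-Wasserstein distance. Let $F$ be the Laplace distribution function, equal to $e^u/2$ for $u\le0$ and to $1-e^{-u}/2$ for $u\ge0$. Put

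$$
\varphi=-\log F,\qquad \kappa=2\int_0^\infty\varphi(u)\,du=2\sum_{k\ge1}\frac{2^{-k}}{k^2}=\frac{\pi^2}6-\log^22 .
$$

## 4 Latent Space Geometry

### 4.1 A Toy Example

Take two sentences, each its own cluster, with codes at distance $\zeta$. Bound (2) allows an excess loss of order $e^{-L\zeta}$. But the decoder is also defined at the midpoint of the codes. There, at least one of the sentences has probability at most $1/2$. On the way to that sentence's code, the probability of the other outputs can shrink only by a factor $e^{-L\zeta/2}$.

So the exponent in (2) is off by a factor of two. Theorem 1 shows that the exact loss is $\varphi(L\zeta/2)$. At $L\zeta=10$ this is $3.4\times10^{-3}$, while (2) gives $2.3\times10^{-5}$.

### 4.2 Theoretical Analysis

We begin with arbitrary codes. All proofs are in the supplementary material. Define two finite convex programs:

$$
\Lambda(E)=\inf\Big\{\frac1n\sum_i\varphi(\tau_i):\ \tau\in\mathbb R^n,\ \ \tau_i+\tau_j\le LD_{ij}\text{ whenever }S_i\ne S_j\Big\},
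$$

$$
B_L(E)=\inf_{\theta\in\mathbb R^n}\frac1n\sum_i\log\sum_{s=1}^m\max_{j:\,S_j=s}e^{\theta_j-\theta_i-LD_{ij}}.
$$

**Theorem 1.** *For all codes, cluster sizes, $L>0$ and encoders $E$:*

*(a) $\Lambda(E)\le\ell(E)\le(m-1)\Lambda(E)$. In particular, $\ell=\Lambda$ for two clusters.*

*(b) $B_L(E)\le\ell(E)\le B_{L/2}(E)$.*

*(c) For every symmetric nonnegative matrix $w$ with row sums at most $1$,*
$$
\ell(E)\ge\frac1n\sum_{i,j:\,S_i\ne S_j}w_{ij}\,\varphi(LD_{ij}/2).
$$

We have $\varphi(u/2)>\log(1+e^{-u})$ for all $u>0$, so the choice $w_{ij}=1/n$ already improves strictly on (2). Choosing $w$ to be a matching also prevents a nearby conflict from being diluted among $n$ pairs. Part (b) determines the loss up to a factor of two in $L$, however many clusters there are.

The converse in (a) lets us compare encoders.

**Corollary 1.** *Let there be two clusters of two sentences. Suppose $\|z_1-z_2\|,\|z_3-z_4\|<\delta$ and all other distances between codes exceed $\zeta\ge\delta$. For every $L>0$, the optimal encoders are exactly those that send each cluster to a close pair.*

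Theorem 2 of Shen et al. requires $L\zeta>\log(1+\sqrt2)$ and $L\delta<2\log\sigma(L\zeta)+\log2$. Both conditions can therefore be dropped. Their proof specifies a decoder only at the four codes, while ours is defined on all of $\mathbb R^d$.

We turn to codes that resemble the prior, starting with two clusters.

**Theorem 2.** *Let $d\ge2$, $L>0$, $m=2$ and $K_1=K_2$. For any codes, put $W=W_1(\gamma_n,\gamma)$. With $X\sim N(0,1)$,*
$$
\big|\ell^*-\mathbb E\,\varphi(L|X|)\big|\le LW .
$$
*If $\ell(E)\le\ell^*+\varepsilon$, then a hyperplane through the origin separates the two encoded clusters, apart from a fraction at most*
$$
C\sqrt{(L+L^{-1})(\varepsilon+LW)}
$$
*of the sentences. Here $C$ is an absolute constant.*

For independent Gaussian codes, $\mathbb EW\le20\sqrt d\,n^{-1/(d+4)}$ by Lemma 4. With enough data, denoising thus makes a binary attribute nearly linearly separable, although neither network is assumed linear. This is consistent with the single-vector style transfer observed by Shen et al.

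With more clusters, the hyperplane becomes a partition of least perimeter. The Gaussian perimeter $P_\gamma(A)$ is the area of the reduced boundary of $A$, weighted by the Gaussian density. For a partition $\Omega=(\Omega_1,\dots,\Omega_m)$ of $\mathbb R^d$ up to a null set, let

$$
P(\Omega)=\frac12\sum_sP_\gamma(\Omega_s),\qquad I_d(v)=\min\{P(\Omega):\gamma(\Omega_s)=v_s\text{ for all }s\}.
$$

A *minimal partition* is a minimizer with open cells.

**Theorem 3 (main result).** *Fix $d\ge2$ and $m\ge2$. Let $z_1,z_2,\dots$ be independent samples from $\gamma$, and let $K_s/n\to v_s>0$. Suppose $L=L_n\to\infty$ and $L^d\log n/n\to0$. Then almost surely:*

*(a) $L\,\ell^*\to\kappa\,I_d(v)$.*

*(b) For any encoders $E_n$ with $\ell(E_n)\le(1+o(1))\ell^*$, there are minimal partitions $\Omega^n$ such that $E_n(x_i)\in\Omega^n_{S_i}$ for all but $o(n)$ indices $i$. If $m\le d+1$, each $\Omega^n$ is, up to null sets, the Voronoi diagram of $m$ equidistant points.*

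*(c) For such encoders and any fixed $k$, all but $o(n)$ sentences have their $k$ nearest latent neighbors in their own cluster.*

*If instead $L^d/n\to\infty$, then $L\,\mathbb E\ell^*\to0$, so (a) fails.*

For $m\le d+1$ clusters of equal size $K$, the minimal partition is, up to rotation and unused coordinates, given by the cones on which one of $m$ coordinates is largest. Gaussian integration by parts on these cones gives $\sqrt2\,I_d(v)=\mathbb E\max_{s\le m}X_s$, with $X_s$ independent standard normal. The sharp counterpart of (1) is therefore

$$
\max_EJ(E)=-\log K-\frac{\pi^2/6-\log^22+o(1)}{\sqrt2\,L}\;\mathbb E\max_{s\le m}X_s .
$$

By comparison, the right side of (2) is at most $n^{-2}\sum_{i\ne j}e^{-L\|z_i-z_j\|}$ for every encoder, and this has mean $O(L^{-d})$.

Our last result lets the dimension grow. For independent Gaussian codes, define

$$
\Delta=\sup_{L>0}\ \mathbb E\Big[\max_EJ(E)-\min_EJ(E)\Big],\qquad r=\sqrt d\;n^{-1/d}.
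$$

Thus $\Delta$ is the strongest preference between encoders that any choice of $L$ can produce. Since $0\le\ell\le\log m$ by Lemma 1, we have $\Delta\le\log m$.

**Theorem 4.** *Let the $m$ clusters have equal size.*

*(a) If $m$ is fixed and $r\to0$, then $\Delta\to\log m$.*

*(b) If $r\ge1$, then*
$$
\Delta\le12\sqrt{\log m}\ \frac{\log(mr)}r+m\,2^{-r^2/2}.
$$

*Hence, for fixed $m$ and $\varepsilon>0$, as $n\to\infty$,*
$$
\Delta\to\begin{cases}\log m&\text{if }d\le(2-\varepsilon)\log n/\log\log n,\\ 0&\text{if }d\ge(2+\varepsilon)\log n/\log\log n.\end{cases}
$$

*(c) If $p_C$ is replaced by any symmetric perturbation kernel on the training set, clustered or not, then $\Delta\le23(\log n)^{3/2}/\sqrt d+1/n+n2^{-d/2}$.*

Shen et al. proved that all encoders tie without denoising. Above the threshold, this tie returns up to a vanishing error even with denoising. The statement concerns objective values. It does not say that the exact optimizer is unstructured, and it leaves room for the inductive bias of a trained network.

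## 5 Conclusion

For clustered data, optimizing the DAAE objective is asymptotically a Gaussian isoperimetric problem. This determines the optimal loss and shows that near-optimal encoders preserve cluster neighborhoods. The preference for these encoders vanishes once the latent dimension passes $2\log n/\log\log n$.

Our analysis concerns global optima and does not address training dynamics. Theorem 3 gives no convergence rate, and the positive results assume uniform perturbations within clusters. Overlapping perturbations such as word deletion, and the critical window $r\asymp1$, remain open.

---

# Supplementary Material

## A Preliminaries

We use four published results. Here $\Phi$ is the standard normal distribution function.

**(F1)** (Gaussian isoperimetry, and Barchiesi and Julin, 2017, Theorem 1.) Let $d\ge2$ and $\gamma(A)=1/2$. The open $u$-neighborhood $A_u$ satisfies $\gamma(A_u)\ge\Phi(u)$ for all $u>0$. For $u\le1$, it satisfies $\gamma(A_u)-\Phi(u)\ge c_0u\,\alpha(A)^2$. Here $c_0>0$ is absolute, and $\alpha(A)$ is the minimum of $\gamma(A\triangle H)$ over half-spaces $H$ of measure $1/2$.

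**(F2)** (Milman and Neeman, 2022, main theorems and Theorem 4.1, the latter due to Almgren.) For every $m$, the minimum $I_d(v)$ is attained, and every minimizer has open cells after a null modification. For $m\le d+1$, the minimizers are, up to null sets, exactly the Voronoi diagrams of $m$ equidistant points with cell measures $v$.

**(F3)** (Braides et al., 2017.) A finite partition of an open cube into sets of finite perimeter is an $L^1$ limit of partitions whose interfaces are finite unions of $(d-1)$-simplices, with convergence of the total interface area. By lower semicontinuity on open sets, the area measures then converge weakly, so the Gaussian-weighted areas also converge.

**(F4)** (Boucheron et al., 2013, Theorem 5.5.) If $g$ is an $M$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\lambda(g-\mathbb Eg)}\le e^{\lambda^2M^2/2}$ for all real $\lambda$. Consequently, $N$ such functions with a common mean satisfy $\mathbb E[\max g-\min g]\le2M\sqrt{2\log N}$.

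The function $\varphi$ is convex, strictly decreasing and 1-Lipschitz. For $u\le0$ it equals $\log2-u$. For $u\ge0$, both $\varphi(u)$ and $|\varphi'(u)|=1/(2e^u-1)$ lie in $[e^{-u}/2,e^{-u}]$. Hence $|\varphi'|\le2\varphi$ everywhere.

Call a positive function *$L$-log-Lipschitz* if its logarithm is $L$-Lipschitz. This property is preserved by sums, averages, maxima and minima. Let $\mathcal P_L$ be the set of tuples $(p_1,\dots,p_m)$ of such functions on $\mathbb R^d$ with $\sum_sp_s=1$.

**Lemma 1.** $\displaystyle\ell(E)=\inf_{p\in\mathcal P_L}\frac1n\sum_i-\log p_{S_i}(E(x_i)).$

*Proof.* Given $G$, let $p_s(z)$ be the probability it gives to cluster $s$, counting sentences outside the training set in $p_1$. Then $p\in\mathcal P_L$. By Jensen's inequality, the average of $\log p_G(x_i|z)$ over cluster $s$ is at most $\log(p_s(z)/K_s)$. This proves "$\ge$".

Conversely, given $p$, assign probability $p_{S_i}(z)/K_{S_i}$ to $x_i$. Mix this with weight $\eta$ of the uniform distribution on $\mathcal X$, and let $\eta\to0$. ∎

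**Lemma 2.** *Let $p\in\mathcal P_L$ and $f_s=F^{-1}(p_s)$. Then $f_s$ is $L$-Lipschitz, $f_s+f_t\le0$ for $s\ne t$, and $-\log p_s=\varphi(f_s)$ is $2L$-log-Lipschitz.*

*Proof.* Both $p_s$ and $1-p_s=\sum_{t\ne s}p_t$ are $L$-log-Lipschitz. We have $f_s=\log(2p_s)$ where $p_s\le1/2$, and $f_s=-\log(2(1-p_s))$ where $p_s\ge1/2$. This gives the Lipschitz bound for two points in the same region. For points in different regions, split the segment between them where $p_s=1/2$. The other claims follow from $F(-u)=1-F(u)$ and $|\varphi'|\le2\varphi$. ∎

**Lemma 3.** *For any $L$-Lipschitz functions $f_1,\dots,f_m$ there is $p\in\mathcal P_L$ such that*
$$
-\log p_s\le\sum_{t\ne s}\varphi\Big(\frac{f_s-f_t}2\Big),
$$
*and $p_s\ge p_t$ wherever $f_s\ge f_t$.*

*Proof.* Let $\xi_1,\dots,\xi_m$ be independent exponential variables of mean 1. Let $p_s(z)$ be the probability that $s$ maximizes $f_s(z)/2+\xi_s$. Fix $s$ and put $g_t=(f_s-f_t)/2$, which is $L$-Lipschitz. Integrating out $\xi_s$ gives
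$$
p_s=\mathbb E\exp\Big(-\max_{t\ne s}(\xi_t-g_t)_+\Big),
$$
an average of $L$-log-Lipschitz functions.

Given $\xi_s$, the events $\{\xi_t<\xi_s+g_t\}$ are independent, with probabilities nondecreasing in $\xi_s$. Also, $\xi_t-\xi_s$ has distribution function $F$. Chebyshev's association inequality therefore gives $p_s\ge\prod_{t\ne s}F(g_t)$.

Finally, if $f_s\ge f_t$, exchanging $\xi_s$ and $\xi_t$ turns any win for $t$ into a win for $s$. ∎

The last lemma is the standard grid estimate, with its dependence on $d$ made explicit.

**Lemma 4.** *For independent Gaussian codes, $\mathbb EW_1(\gamma_n,\gamma)\le20\sqrt d\,n^{-1/(d+4)}$.*

*Proof.* Put $a=13n^{-1/(d+4)}$. If $a>1$, the independent coupling gives the bound $\sqrt{2d}$, which suffices. Otherwise tile $\mathbb R^d$ by grid cubes $Q$ of side $a$, and couple as much mass as possible within each cube. The remaining mass is $q=\frac12\sum_Q|\gamma_n(Q)-\gamma(Q)|$. We have
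$$
\sum_Q\sqrt{\gamma(Q)}\le\Big(2\sqrt a\,(2\pi)^{-1/4}\big(1+\sqrt\pi/a\big)\Big)^d\le(13/a)^{d/2}.
$$
Hence $\mathbb Eq\le\frac12n^{-1/2}(13/a)^{d/2}=\frac12n^{-2/(d+4)}$. Any coupling has expected squared displacement at most $4d$. By Cauchy–Schwarz, $\mathbb EW_1\le a\sqrt d+2\sqrt{d\,\mathbb Eq}$, which gives the claim. ∎

## B Proof of Theorem 1

Relabel the codes so that $E(x_i)=z_i$.

**(a)** Given $p\in\mathcal P_L$, take $f_s$ from Lemma 2 and set $\tau_i=f_{S_i}(z_i)$. For $S_i\ne S_j$,
$$
\tau_i+\tau_j\le LD_{ij}+f_{S_i}(z_j)+f_{S_j}(z_j)\le LD_{ij}.
$$
So $\tau$ is feasible, and Lemma 1 gives $\ell\ge\Lambda$.

Conversely, given a feasible $\tau$, let $f_s(z)=\max_{j:S_j=s}(\tau_j-L\|z-z_j\|)$. Then $f_{S_i}(z_i)\ge\tau_i$, and $f_t(z_i)\le-\tau_i$ for $t\ne S_i$. Lemma 3 gives $p\in\mathcal P_L$ with $-\log p_{S_i}(z_i)\le(m-1)\varphi(\tau_i)$.

**(b)** Given $p\in\mathcal P_L$, set $\theta_j=\log p_{S_j}(z_j)$. Then $\max_{j:S_j=s}e^{\theta_j-LD_{ij}}\le p_s(z_i)$, so the $i$-th term of $B_L$ is at most $-\theta_i$. This gives $B_L\le\ell$.

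Conversely, given $\theta$, let $g_s(z)=\max_{j:S_j=s}e^{\theta_j-L\|z-z_j\|/2}$ and $p_s=g_s/\sum_tg_t$. Numerator and denominator are $(L/2)$-log-Lipschitz, so $p\in\mathcal P_L$. Moreover $-\log p_{S_i}(z_i)\le\log\sum_tg_t(z_i)-\theta_i$, which is the $i$-th term of $B_{L/2}$.

**(c)** For feasible $\tau$, the assumptions on $w$ and the convexity and monotonicity of $\varphi$ give
$$
\sum_i\varphi(\tau_i)\ge\sum_{S_i\ne S_j}w_{ij}\frac{\varphi(\tau_i)+\varphi(\tau_j)}2\ge\sum_{S_i\ne S_j}w_{ij}\,\varphi(LD_{ij}/2).\qquad∎
$$

For the comparison with (2), put $y=e^{-u/2}$ and note that $(1+y^2)(1-y/2)=1-y(1-y)^2/2<1$.

*Proof of Corollary 1.* If each cluster goes to a close pair, then $\tau_i=L\zeta/2$ is feasible, so $\ell\le\varphi(L\zeta/2)$. All such encoders have the same loss by Lemma 1. For any other encoder, each close pair contains both labels. Part (c), with $w$ the matching of close pairs, gives $\ell>\varphi(L\delta/2)\ge\varphi(L\zeta/2)$. ∎

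## C Proof of Theorem 2

Label the clusters $\pm1$, and let $y_i$ be the label that $E$ assigns to $z_i$. By Lemma 2, and since $\varphi$ is 1-Lipschitz, $\mathcal P_L$ consists of the pairs $(F(f),F(-f))$ with $f$ $L$-Lipschitz. Hence
$$
\ell(E)=\inf_f\frac1n\sum_i\varphi(y_if(z_i)).
$$
Couple a uniform index $I$ with $Z\sim\gamma$ so that $\mathbb E\|z_I-Z\|=W$. Replacing $z_I$ by $Z$ changes the expected loss by at most $LW$. Write $V=\mathbb E\varphi(L|X|)$.

**Upper bound.** Let $f(z)=Lz^{(1)}$ and $Y=\operatorname{sign}Z^{(1)}$, where the superscript denotes the first coordinate. Then $\mathbb E\varphi(Yf(z_I))\le V+LW$. The left side is affine in the numbers $q_i=\mathbb P(Y=1\mid I=i)$. These lie in the polytope $\{q\in[0,1]^n:\sum_iq_i=n/2\}$, whose vertices are the balanced labelings. Hence $\ell^*\le V+LW$.

**Lower bound.** Fix $E$ and $f$. Put $Y=y_I$ and $\Theta=\mathbb E\varphi(Yf(Z))-V$. Let $c$ be a median of $f(Z)$. After changing the signs of both $f$ and $Y$ if necessary, assume $c\le0$. Choose a Borel set $A$ with $\gamma(A)=1/2$ and $\{f>c\}\subset A\subset\{f\ge c\}$.

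Let $Y'=1$ if $Z\in A$, and $Y'=-1$ otherwise. Let $R$ be the distance from $Z$ to whichever of $A,A^c$ does not contain it. Put $T=R\,\mathbf 1\{Y=Y'\}$ and $\beta=\mathbb P(Y\ne Y')$. In each of the four cases for $(Y,Y')$,
$$
Yf(Z)\le Yc+LT .
$$
The two cases with $Y\ne Y'$ each have probability $\beta/2$, and $T=0$ in both. Therefore
$$
\mathbb E\varphi(Yf(Z))\ge\mathbb E\varphi(Y'c+LT)=\sum_\pm\int_0^\infty L|\varphi'(\pm c+Lu)|\;\mathbb P(Y'=\pm1,\,T<u)\,du .
$$

Write $\mathbb P(Y'=\pm1,T<u)=\Phi(u)-\frac12+g_\pm(u)$. Since $T\le R$, (F1) gives $g_\pm\ge0$. The terms $\Phi(u)-\frac12$ contribute
$$
\tfrac12\mathbb E\big[\varphi(c+L|X|)+\varphi(-c+L|X|)\big],
$$
which is at least $V$ by convexity. Since $c\le0$, we also have $|\varphi'(c+Lu)|\ge e^{-Lu}/2$. Thus
$$
\Theta\ge\frac L2\int_0^1e^{-Lu}g_+(u)\,du\ge0. \tag{3}
$$
This proves $\ell(E)\ge V-LW$.

**Stability.** Let $\alpha=\alpha(A)$. For $u\le1$, (F1) applied to $A^c$ gives $g_+(u)\ge c_0u\alpha^2$. Since $T=0$ on the event $\{Y'=1,Y=-1\}$, we also have $g_+(u)\ge(\beta-u)/2$.

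Put $a=\min(1,1/L)$. Insert the first bound in (3) on $[0,a]$, and separately the second on $[0,a\beta/2]$. Since $La^2=\min(L,1/L)$, we get
$$
\alpha^2+\beta^2\le C'(L+L^{-1})\,\Theta
$$
with $C'$ absolute. Now suppose $\ell(E)\le\ell^*+\varepsilon$, and choose $f$ within $LW>0$ of the infimum for $E$. Then $\Theta\le\varepsilon+3LW$.

Let $\omega$ be the unit normal of a half-space attaining $\alpha$. The fraction of codes not strictly on their correct side is at most
$$
\beta+\alpha+\mathbb P\big(|\langle\omega,Z\rangle|\le\|Z-z_I\|\big)\le\beta+\alpha+2\sqrt W .
$$
The last step uses $\mathbb P(|X|\le\sqrt W)\le\sqrt W$ and Markov's inequality. Since $W\le(L+L^{-1})LW$, the theorem follows. ∎

## D Proof of Theorem 3

### D.1 Passing between the sample and the prior

Choose $\varepsilon_n\to0$ so slowly that $n(\varepsilon_n/L)^d/\log n\to\infty$, and tile $\mathbb R^d$ by cubes of side $\varepsilon_n/L$. A fixed ball $B$ meets $o(n)$ cubes $Q$, and $n\gamma(Q)/\log n\to\infty$ uniformly over them. By Chernoff's bound and Borel–Cantelli, almost surely, for every ball $B$,
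$$
\max_{Q\cap B\ne\emptyset}\big|\gamma_n(Q)/\gamma(Q)-1\big|\to0 . \tag{4}
$$
A $2L$-log-Lipschitz function $h$ varies by a factor at most $e^{2\sqrt d\,\varepsilon_n}$ on each cube. If $B_n$ is the union of the cubes meeting $B$, it follows that
$$
\int_{B_n}h\,d\gamma_n=(1+o(1))\int_{B_n}h\,d\gamma, \tag{5}
$$
uniformly over such $h$. The error is multiplicative, so (5) remains informative for losses of order $1/L$.

We work on this event. We may also assume that $\gamma_n\to\gamma$ weakly and that the codes have distinct first coordinates.

### D.2 Lower bound and compactness

Suppose $L\ell(E_n)\to\lambda<\infty$ along a subsequence. Choose $p=p^n\in\mathcal P_L$ within $o(1/L)$ of the infimum in Lemma 1. Suppressing the index $n$, put
$$
f_s=F^{-1}(p_s),\qquad h=\min_s\varphi(f_s),\qquad w_s=\frac2\kappa\int_0^{(f_s)_+}\varphi(u)\,du\in[0,1].
$$
By Lemma 2, at most one $f_s$ is positive at any point, and for that $s$ we have $\varphi(f_s)=h$. Hence
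$$
\frac\kappa2\sum_s\|\nabla w_s\|\le Lh\quad\text{a.e.}
$$
The function $h$ is $2L$-log-Lipschitz, and at each code it is at most the loss incurred there. By (5), for every ball $B$,
$$
\limsup\frac\kappa2\sum_s\int_B\|\nabla w_s\|\,d\gamma\le\limsup L\int_Bh\,d\gamma\le\lambda . \tag{6}
$$

By compactness in $BV$ and a diagonal argument, we can pass to a subsequence along which each $w_s$ converges a.e. and $h\to0$ a.e. At almost every point, $\max_sw_s\to1$ while at most one $w_s$ is nonzero. The limits are therefore the indicators of a partition $\Omega$, and $p_s\to\mathbf 1_{\Omega_s}$ a.e. Lower semicontinuity of weighted total variation in (6), followed by $B\uparrow\mathbb R^d$, gives $\kappa P(\Omega)\le\lambda$.

Let $\nu_s^n=\frac1n\sum_{i:S_i=s}\delta_{E_n(x_i)}$. For continuous, compactly supported $g$,
$$
\Big|\int g\,d\nu^n_s-\int gp_s\,d\gamma_n\Big|\le\frac{\|g\|_\infty}n\sum_i\big(1-p_{S_i}(E_n(x_i))\big)\to0,
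$$
because $1-p\le-\log p$. The oscillation of $gp_s$ on grid cubes tends to zero uniformly, so (4) gives $\int gp_s\,d\gamma_n-\int gp_s\,d\gamma\to0$. The measures $\nu^n_s\le\gamma_n$ are tight. We conclude that
$$
\nu^n_s\to\gamma|_{\Omega_s}\quad\text{weakly}. \tag{7}
$$
In particular $\gamma(\Omega_s)=v_s$, and so
$$
\lambda\ge\kappa P(\Omega)\ge\kappa I_d(v). \tag{8}
$$

### D.3 Upper bound

We construct a partition containing exactly $K_s$ codes in cell $s$, and then a decoder for it. Write $\gamma^{d-1}$ for Gaussian-weighted area.

**A polyhedral partition.** Let $\Omega$ be a minimal partition. For small $\eta>0$, choose a closed axis-parallel cube of side $\eta$ inside each cell, and let $U$ be the union of these cubes. Then $\gamma(\Omega_s\setminus U)<v_s$ for every $s$.

Take a large open cube $Q_0\supset U$, assign its exterior to cell 1, and apply (F3) inside it. Both $\gamma(Q_0^c)$ and $\gamma^{d-1}(\partial Q_0)$ can be made arbitrarily small. We obtain a set $\Sigma\subset\overline{Q_0}$, which is a finite union of $(d-1)$-simplices overlapping in zero area, and a partition $\Omega'$ of $\mathbb R^d\setminus\Sigma$ into open cells, such that
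$$
\gamma^{d-1}(\Sigma)\le I_d(v)+\eta,\qquad\gamma(\Omega'_s\setminus U)<v_s\quad\text{for all }s .
$$
We use only countably many $\eta$, so almost surely no code lies on $\Sigma\cup\partial U$.

The points in the closure of three or more cells of $\Omega'$ form a compact set. It lies in finitely many affine subspaces of dimension $d-2$, so it has an open neighborhood $O$ with $\gamma^{d-1}(\Sigma\cap\overline O)\le\eta$. By compactness there is $\delta>0$ such that, for $z\notin O$, the ball of radius $\delta$ about $z$ meets at most two cells of $\Omega'$.

**Exact cluster sizes.** For large $n$, each $\Omega'_s\setminus U$ contains fewer than $K_s$ codes. Cut $U$ by $m-1$ hyperplanes orthogonal to the first axis, avoiding the codes, so that the $s$-th piece contains the number missing from cell $s$. Let $A_s$ be the union of $\Omega'_s\setminus U$ and the interior of that piece. Let $E_n$ send cluster $s$ to the $K_s$ codes in $A_s$.

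Let $\Gamma_n$ consist of $\partial U$ and the cuts within $U$. It is a union of at most $N=m(2d+m)$ cubes of dimension $d-1$ and side $\eta$.

**The decoder.** Put $a_s(z)=\operatorname{dist}(z,A_s)$ and $f_s=L(\min_{t\ne s}a_t-a_s)$. This equals $L\min_{t\ne s}a_t$ on $\overline{A_s}$ and $-La_s$ on $\bigcup_{t\ne s}\overline{A_t}$. These two closed sets cover $\mathbb R^d$, so splitting segments shows that $f_s$ is $L$-Lipschitz.

Take $p$ from Lemma 3 and let $h=-\log\max_sp_s$, which is $2L$-log-Lipschitz by Lemma 2. For $z\in A_s$, with $a=\min_{t\ne s}a_t(z)$,
$$
h(z)=-\log p_s(z)\le\sum_{t\ne s}\varphi\big(L(a+a_t)/2\big). \tag{9}
$$
In particular, $\ell^*\le\int h\,d\gamma_n$.

Let $u=\operatorname{dist}(z,\Sigma)$ and $b=\operatorname{dist}(z,\Gamma_n)$. A term of (9) with $a_t\ge\min(b,\delta)$ is at most $\varphi(Lb/2)+\varphi(L\delta/2)$.

Suppose instead that $a_t<\min(b,\delta)$. The open ball of radius $\min(b,\delta)$ about $z$ avoids $\Gamma_n$ and meets two cells, so it lies outside $U$. There the partition agrees with $\Omega'$, and hence $a_t\ge u$. If $z\in O$, each such term is at most $\varphi(Lu/2)$. If $z\notin O$, there is only one such $t$. It satisfies $a_t=a$, so its term is at most $\varphi(Lu)$. Altogether, almost everywhere,
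$$
h\le\varphi(Lu)+m\big[\varphi(Lb/2)+\varphi(L\delta/2)+\mathbf 1_O\,\varphi(Lu/2)\big]. \tag{10}
$$

**Integration.** Let $\Pi$ be a $(d-1)$-simplex or a $(d-1)$-cube. The measures $L\varphi(L\operatorname{dist}(z,\Pi))\,dz$ converge weakly to $\kappa$ times area measure on $\Pi$. Indeed, Fubini's theorem gives this on the orthogonal prism over $\Pi$, and the complement of the prism has mass $O(1/L)$.

Apply this to the simplices of $\Sigma$, bounding $\varphi(Lu)$ and $\varphi(Lu/2)$ by sums over the simplices. For the cubes of $\Gamma_n$, whose positions depend on $n$, bound the Gaussian density by 1 and use translation invariance. Since $L\varphi(L\delta/2)\to0$, (10) gives
$$
\limsup L\int h\,d\gamma\le\kappa\big(I_d(v)+\eta\big)+2m\kappa\big(N\eta^{d-1}+\eta\big).
$$
Outside a ball containing the 1-neighborhood of $Q_0$, (9) gives $h\le m\varphi(L)=o(1/L)$. By (5), the same bound therefore holds for $\limsup L\int h\,d\gamma_n$. Letting $\eta\to0$ and using $d\ge2$, we get $\limsup L\ell^*\le\kappa I_d(v)$.

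### D.4 Proof of (a), (b) and (c)

Part (a) follows from D.3 and (8).

If $E_n$ is near-optimal, then D.2 applies to every subsequence with $\lambda=\kappa I_d(v)$. By (8), the limit $\Omega$ is a minimizer, and by (F2) we may take its cells open. Then (7) gives $\liminf\nu^n_s(\Omega_s)\ge v_s$ for all $s$, so only $o(n)$ sentences are encoded outside their cell. Every subsequence has a further subsequence with this property. Hence the infimum, over minimal partitions, of the misplaced fraction tends to zero. Together with (F2), this proves (b).

For (c), work along such a further subsequence. The codes become dense and $\gamma_n\to\gamma$, so all but $o(n)$ codes have their $k$ nearest neighbors in the same open cell. Each code is among the $k$ nearest neighbors of at most $C_dk$ others, where $C_d$ depends only on $d$ (Stone, 1977). The $o(n)$ misplaced sentences therefore affect only $o(n)$ neighbor lists.

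### D.5 Sharpness of the range

Sort the codes by first coordinate and assign consecutive blocks to the clusters. Theorem 1(b) with $\theta=0$ gives
$$
\ell^*\le\frac1n\sum_{S_i\ne S_j}e^{-LD_{ij}/2}.
$$
Consider the codes $z_1,z_2$ on the event $z_1^{(1)}<z_2^{(1)}$, and put $w=z_2-z_1$. Let $y_1<\dots<y_{n-2}$ be the other first coordinates, with $y_0=-\infty$ and $y_{n-1}=\infty$. A cut after rank $k$ separates the pair only if
$$
z_1^{(1)}\in[\,y_{k-1}-\|w\|,\ y_k\,].
$$
For fixed $w$, this interval has expected Gaussian measure at most $\|w\|+1/(n-1)$. The joint density of $(z_1,w)$ is at most the density of $z_1$. Summing over cuts and pairs,
$$
\mathbb E\ell^*\le2mn\int_{\mathbb R^d}e^{-L\|w\|/2}\Big(\|w\|+\frac1{n-1}\Big)dw=O\big(nL^{-d-1}+L^{-d}\big).
$$
This is $o(1/L)$ when $L^d/n\to\infty$. Since $I_d(v)>0$ by Gaussian isoperimetry, (a) fails in that regime. ∎

## E Proof of Theorem 4

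**(a)** Put $\rho=\sqrt d\,n^{-1/(d+4)}=d^{2/(d+4)}r^{d/(d+4)}$. For $r\le1$ we have $\rho\le2r^{1/5}$, so $\rho\to0$. Choose $L\to\infty$ with $L\rho\to0$.

First take the encoder $x_i\mapsto z_i$, and let $\mu_s$ be the empirical distribution of the codes of cluster $s$. Every $p\in\mathcal P_L$ satisfies $\frac1m\sum_s-\log p_s\ge\log m$ pointwise. Integrating against $\gamma$ and using the Lipschitz bound gives
$$
\ell(E)\ge\log m-\frac Lm\sum_sW_1(\mu_s,\gamma).
$$
By Lemma 4, $\mathbb E\ell(E)\ge\log m-20mL\rho\to\log m$.

Next take the sorted encoder of D.5, whose blocks are separated by $m-1$ parallel hyperplanes. Let $\tau_i$ be $L$ times the distance from $E(x_i)$ to the nearest of them. This is feasible for $\Lambda$. The Glivenko–Cantelli theorem for the first coordinates shows that the expected fraction of codes within $L^{-1/2}$ of a hyperplane tends to zero. These codes have $\varphi(\tau_i)\le\log2$, and the others have $\varphi(\tau_i)\le\varphi(\sqrt L)$. By Theorem 1(a), $\mathbb E\ell^*\to0$. Hence $\Delta\to\log m$.

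**(b)** Put $L_0=4\log(mr)/r$. We treat two cases.

*Case 1: $L\le L_0$.* By Lemma 1, the loss depends on the encoder only through its labeling of the code indices, and there are at most $m^n$ labelings. For each, the loss is an infimum of $(L/\sqrt n)$-Lipschitz functions of $(z_1,\dots,z_n)\in\mathbb R^{nd}$, so it has the same Lipschitz constant. By exchangeability, all balanced labelings have the same mean loss. By (F4),
$$
\mathbb E\big[\max_E\ell-\min_E\ell\big]\le2L\sqrt{2\log m}\le12\sqrt{\log m}\ \frac{\log(mr)}r .
$$

*Case 2: $L>L_0$.* Let $\tau_i$ be $L/2$ times the distance from $E(x_i)$ to the nearest other code. This is feasible for every encoder, and $\sum_i\varphi(\tau_i)$ does not depend on the encoder. The density of $z_1-z_2$ is at most $(4\pi)^{-d/2}$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence
$$
\mathbb P(\|z_1-z_2\|\le u)\le\Big(\frac{eu^2}{2d}\Big)^{d/2}. \tag{11}
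$$
By a union bound, a given code has another code within $r/2$ with probability at most $(e/8)^{d/2}\le2^{-d/2}$. Theorem 1(a) and $d\ge r^2$ now give
$$
\mathbb E\max_E\ell\le m\big(e^{-Lr/4}+2^{-d/2}\big)\le\frac1r+m\,2^{-r^2/2}.
$$
Since $\ell\ge0$ and $12\sqrt{\log m}\,\log(mr)\ge1$, both cases give the stated bound.

The threshold follows because $r$ increases with $d$, and at $d=c\log n/\log\log n$ we have $\log r=(\frac12-\frac1c+o(1))\log\log n$.

**(c)** A symmetric kernel is doubly stochastic. So for each of the $n!\le n^n$ permutations, $J$ is an $(L/\sqrt n)$-Lipschitz function of the codes, and these functions have a common mean. For $L\le8\log n/\sqrt d$, (F4) bounds the expected spread by $2L\sqrt{2\log n}\le23(\log n)^{3/2}/\sqrt d$.

For larger $L$, let $H$ be the average entropy of the distributions $p_C(\cdot|x_j)$. Gibbs' inequality gives $J(E)\le-H$. In the other direction, use the decoder
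$$
p_G(x|z)=\sum_j\pi_j(z)\,p_C(x|x_j),\qquad\pi_j(z)=\frac{e^{-L\|z-E(x_j)\|/2}}{\sum_ke^{-L\|z-E(x_k)\|/2}},
$$
mixed with a vanishing uniform component as in Lemma 1. It lies in $\mathcal G_L$ and shows that, for every $E$,
$$
J(E)\ge-H+\frac1n\sum_j\log\pi_j(E(x_j))\ge-H-\frac1n\sum_{j\ne k}e^{-L\|z_j-z_k\|/2}.
$$
By (11) with $u=\sqrt d/2$, the subtracted average has mean at most $n(e^{-L\sqrt d/4}+2^{-d/2})\le1/n+n2^{-d/2}$. ∎
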